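# The size of branch-and-cut trees for the stochastic knapsack problem with simple penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Fortz, Labbé, Louveaux and Poss solve the stochastic knapsack problem with a linear overflow penalty by branching on outer approximations of the expected profit. We determine how much this method can gain from arbitrary convex disjunctions and disjunctive cuts in the same variables. The penalty is fixed and the $n$ weights are independent, with arbitrary distributions. Profits, means and standard deviations lie in a fixed positive range, and fourth moments are bounded. For every large item set of this kind, and most capacities in an explicit range, the smallest proof of optimality and the ordinary best-bound tree both have size $2^{\Theta(f)}$, where $f$ is the number of fractional variables at the root. For a constant capacity $f=\Omega(\sqrt n)$, and $f=\Theta(n)$ for subset sum. For a Gaussian capacity with standard deviation $\tau\le n/\ln^2 n$, we get $f=\Omega(n/\sqrt{n+\tau^2})$. With bounded weights, the lower bound also holds for dual decomposition, even with bundles of $cf$ scenarios for a small constant $c$.

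**Keywords** Stochastic programming · Knapsack problem · Simple recourse · Branch-and-cut · Lower bounds

## 1 Introduction

A capacity constraint with random coefficients can be replaced by a charge for its expected violation. The resulting objective is concave for every distribution, so the methods of convex integer programming apply. Fortz *et al.* [10] follow this route for the knapsack problem, using the LP/NLP algorithm of Quesada and Grossmann [20]. They solve Gaussian instances with up to 5000 items, and find subset sum instances harder. This raises the question of how the method scales, and whether better branching or stronger cuts can change the answer.

Exponential lower bounds for branching on variables go back to Jeroslow [14] and Chvátal [4]. Superpolynomial bounds for general disjunctions are known for particular families, including cross-polytopes, lot-sizing instances and random formulas [5, 6, 8, 11]. Hijazi *et al.* [13] construct a hard instance for outer approximation. In contrast, Dey *et al.* [7] show that random deterministic knapsack problems have polynomial trees. For Gaussian weights and a probabilistic constraint, the convex relaxation can have a large gap [12, 15]. For Gaussian weights and penalties, Merzifonluoğlu *et al.* [18] branch on another relaxation, which has an optimal solution with at most two fractional variables.

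The bounds in this paper need neither specially built nor randomly drawn items, and the weights need not be Gaussian. Under the assumptions of Section 2.1 (independent weights of comparable scale, a fixed penalty, a capacity away from the extremes, and $n$ large), we prove the following for a constant capacity.

- A branch-and-cut proof of size $T$ lowers the root bound by $O(\ln(nT)/\sqrt n)$, whatever its disjunctions.
- For every item set and most capacities, the root has $f=\Omega(\sqrt n)$ fractional variables, and closing half of its gap requires size $2^{\Omega(f)}$. LP/NLP with best-bound selection and the usual root linearization needs only $2^{O(f)}$ nodes. Thus disjunctions and disjunctive cuts can improve its size at most polynomially.
- For bounded weights, the lower bound survives the exact convexification of bundles of $cf$ scenarios.

We prove these statements in a form that also allows a Gaussian capacity.

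Section 2 defines the instances and the proofs. Section 3 bounds the tree sizes. Section 4 treats decomposition and sampling, and shows that another relaxation closes almost all of the gap. Section 5 discusses the limits of the results.

## 2 The models

### 2.1 The knapsack problem

Let $\mathsf B=\{0,1\}^n$ and $\mathcal B=[0,1]^n$. The problem of [10] is

$$\text{(SKP)}\qquad \mathrm{OPT}=\max_{x\in\mathsf B}Z(x),\qquad Z(x)=p\cdot x-K\,\mathbb E\,(a\cdot x-a_0)^+,$$

where the weights $a_1,\dots,a_n$ and the capacity $a_0$ are independent. Denote the mean, variance and third central moment of $a_i$ by $\mu_i$, $v_i$ and $\nu_i$, and put $\rho_i=p_i/\mu_i$. We fix $R\ge1$, $K>0$ and $0<\delta<1$, and assume throughout:

- **(A1)** $p_i,\mu_i,\sqrt{v_i}\in[1/R,R]$ and $\mathbb E(a_i-\mu_i)^4\le R^4$ for every item $i$.
- **(A2)** $a_0\sim\mathcal N(b,\tau^2)$ with $0\le\tau\le n/\ln^2n$. The case $\tau=0$ is a constant capacity.
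- **(A3)** $b$ belongs to $I=\big[\sum_{\rho_i>K-\delta}\mu_i+\delta n,\ \sum_i\mu_i-\delta n\big]$.

Assumption (A3) says that not all items fit, but those whose profit nearly pays for their overflow do. For a fixed data range, the uncorrelated, strongly correlated and randomly generated subset sum items with Gaussian weights in [10] satisfy (A1).

The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $R,K,\delta$. They may change from line to line. We take $n$ large in terms of the same parameters. Unmarked norms are Euclidean.

Put $s=\sqrt{n+\tau^2}$, and let $L$ be the least number of intervals of length $1/s$ that cover all ratios $\rho_i$. Then

$$L=O(s),\qquad n/L=\Omega(\ln^2n).\tag{1}$$

Let $z^*$ be any maximizer of $Z$ on $\mathcal B$, and let $f$ be its number of fractional coordinates. The *root gap* is $\Gamma=Z(z^*)-\mathrm{OPT}$.

### 2.2 Branch-and-cut proofs

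A *disjunction* is a finite family of convex sets $S_j\subseteq\mathbb R^n$ whose union contains $\mathsf B$. A *proof* is a finite rooted tree. Each node carries a convex set $Q\subseteq\mathbb R^{n+1}$, equal to $\mathbb R^{n+1}$ at the root, and has the relaxation

$$P(Q)=\{(x,\gamma)\in Q:\ x\in\mathcal B,\ \gamma\le Z(x)\}.$$

An inner node chooses a disjunction and performs one of two steps.

- *Branching* creates the children $Q\cap(S_j\times\mathbb R)$.
- *Cutting* creates one child, by intersecting $Q$ with a halfspace that contains $P(Q)\cap(S_j\times\mathbb R)$ for every $j$.

The tree *proves the bound $U$* if $\gamma\le U$ on the relaxation of every leaf. Its *size* is the number of leaves plus the total number of sets in the disjunctions used for cutting.

The model includes split branching and split cuts of any rank, with unrestricted coefficients. Linearizations of $Z$, such as Benders cuts, cost nothing because $P(Q)$ already satisfies them. A run of the algorithm of [10] with tolerance $\epsilon$ therefore gives a proof of $\mathrm{OPT}+\epsilon$ whose size is its number of leaves.

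The following lemma adapts the known simulation of cuts by branching, see [1].

**Lemma 1** *If a proof of $U$ has size $T$ and $U'>U$, then $\mathsf B$ is covered by $T$ convex subsets of $\mathcal B$ on which $Z<U'$. This remains true with any other function in place of $Z$.*

*Proof* For each leaf, take the set $\{x\in\mathcal B:(x,U')\in Q\}$. For each cutting step and each $j$, take the set of $x\in\mathcal B\cap S_j$ such that $(x,U')$ lies in $Q$ and violates the cut. These sets are convex. If one of them contained $x$ with $Z(x)\ge U'$, then $(x,U')\in P(Q)$, contradicting the bound at the leaf or the validity of the cut.

Given $x\in\mathsf B$, follow $(x,U')$ down the tree. At each branching it belongs to some child. It thus reaches a leaf or violates a cut, so $x$ is covered. □

For the upper bound we use a much smaller class of trees. By concavity and optimality, $Z$ has a supergradient $g$ at $z^*$ with $z_i^*=1$ when $g_i>0$ and $z^*_i=0$ when $g_i<0$. On $\mathcal B$, the corresponding linearization is

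$$\gamma\le Z(z^*)-\sum_i|g_i|\,|x_i-z_i^*|.\tag{2}$$

A tree is *plain* if it branches on single unfixed variables, its node relaxations imply (2), and it branches only at nodes whose bound is at least OPT. Best-bound selection ensures the last condition. The algorithm of [10] with this selection rule thus builds a plain tree, provided that its cut pool starts with (2), as in [20].

## 3 Tree sizes

**Theorem 1** *Under (A1)–(A3), every proof of size $T$ of a bound $U$ satisfies*

$$Z(z^*)-U\le C\,\frac{\ln(nT)}{s}.$$

**Theorem 2** *For all items and all $\tau$ satisfying (A1) and (A2), there is a set $E$ of measure at most $\delta n$ such that, for every $b\in I\setminus E$:*

1. *$f\ge cn/L$ and $cf/s\le\Gamma\le Cf/s$.*
2. *Every proof of a bound $U\le\mathrm{OPT}+\Gamma/2$ has size at least $2^{cf}$.*
3. *Every plain tree has at most $2^{Cf}$ nodes.*

By (1), the lower bound is always $2^{\Omega(n/s)}$, which is $2^{\Omega(\sqrt n)}$ for a constant capacity. We have $L=1$ for subset sum, where $p=\mu$, and $L=O(1)$ for integer profits and means. In these cases the size is $2^{\Theta(n)}$. The gap then tends to infinity, so the lower bound holds for every fixed tolerance $\epsilon$.

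Some capacities must be excluded. Take $a_i\sim\mathcal N(1,1)$, $K=4$ and $a_0=n/2$, with profit 3 for half of the items and profit 1 for the others. At the vector selecting the first half, the partial derivatives of $Z$ are $1-o(1)$ for selected items and $-1$ for the rest. That vector solves the root relaxation.

To prove the theorems, we first express $Z$ through three moments. We then show that every small convex cover of $\mathsf B$ contains a point almost as good as $z^*$. Finally, we bound the gap from below by counting the capacities at which few items are nearly tied.

### 3.1 An expansion of the penalty

Let $\varphi$ and $G$ be the density and upper tail of $\xi\sim\mathcal N(0,1)$, and put $\psi(t)=\mathbb E(\xi-t)^+=\varphi(t)-tG(t)$. Define

$$H(m,w,\nu)=K\sqrt w\,\psi(t)+\frac{K\nu\,t\varphi(t)}{6w},\qquad t=\frac{b-m}{\sqrt w}.$$

Suppose that $w=\Theta(s^2)$ and $\nu=O(n)$. The second term is then $O(1)$. This bound gains a factor $1/s$ with each derivative in $m$, and a factor $1/s^2$ with each derivative in $w$ or $\nu$. Hence, uniformly in $t$,

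$$H_m=KG(t)+O(s^{-1}),\qquad H_w=\frac{K\varphi(t)}{2\sqrt w}+O(s^{-2}),\qquad H_\nu=O(s^{-2}),\tag{3}$$

$$H_{mm}=O(s^{-1}),\qquad H_{mw},H_{m\nu}=O(s^{-2}),\qquad H_{ww},H_{w\nu},H_{\nu\nu}=O(s^{-3}).\tag{4}$$

For a vector $x$, write

$$m(x)=\mu\cdot x,\quad w(x)=\tau^2+\sum v_ix_i^2,\quad \nu(x)=\sum\nu_ix_i^3,\quad t(x)=\frac{b-m(x)}{\sqrt{w(x)}}.$$

We work on the convex set $D=\{x\in[-1,2]^n:\mu\cdot x\ge\delta n/2\}$. There the Cauchy–Schwarz inequality gives $\sum v_ix_i^2=\Omega(n)$, so $w(x)=\Theta(s^2)$.

The Gaussian approximation of $Z$ has error $O(1)$, which can be as large as the gap. We therefore need the skewness term. Expansions of this kind are known, see El Karoui and Jiao [9]. We prove the version that we use, which allows discrete weights.

**Lemma 2** *For $x\in D$,*

$$Z(x)=p\cdot x-H(m(x),w(x),\nu(x))+O(1/s).$$

*Moreover, $a\cdot x-a_0$ lies in any given unit interval with probability $O(1/s)$.*

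*Proof* Let $W$ be $a\cdot x-a_0$ minus its mean, and let $\chi$ be its characteristic function. Write $w=w(x)$ and $\nu=\nu(x)$. For any real $y=t\sqrt w$, put $\Psi(y)=\mathbb E(W-y)^+$. The identities $r^+=(r+|r|)/2$ and $|r|=\frac2\pi\int_0^\infty(1-\cos ur)u^{-2}du$ give

$$\Psi(y)-\sqrt w\,\psi(t)=-\frac1\pi\int_0^\infty\mathrm{Re}\Big[e^{-\mathrm iuy}\big(\chi(u)-e^{-wu^2/2}\big)\Big]\frac{du}{u^2}.\tag{5}$$

For a small constant $u_0>0$ and $|u|\le u_0$, (A1) gives $\ln\chi(u)=-wu^2/2-\mathrm i\nu u^3/6+O(nu^4)$. Therefore

$$\chi(u)=e^{-wu^2/2}\big(1-\mathrm i\nu u^3/6\big)+O\big((nu^4+n^2u^6)e^{-wu^2/4}\big).$$

The error contributes $O(n/s^3+n^2/s^5)=O(1/s)$ to (5). The explicit terms have exponentially small integrals over $u>u_0$. Over the whole half-line, the cubic term contributes

$$\frac{\nu}{6\pi}\int_0^\infty u\sin(uy)\,e^{-wu^2/2}\,du=\frac{\nu\,t\varphi(t)}{6w}.$$

It remains to bound $\int_{u_0}^\infty|\chi(u)|u^{-2}du$. Split the terms $a_ix_i$ into two groups, each of variance $\Omega(n)$, and let $\chi_1,\chi_2$ be the characteristic functions of their sums. Then

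$$|\chi(u)|\le\tfrac12e^{-\tau^2u^2/2}\big(|\chi_1(u)|^2+|\chi_2(u)|^2\big).$$

If $u_0$ is small enough, $|\chi_j(u)|^2\le e^{-cnu^2}$ for $|u|\le u_0$. We now use a classical positivity argument of Wiener. The function $\Lambda(u)=(1-|u|/u_0)^+$ has a nonnegative Fourier transform $\widehat\Lambda$, and $|\chi_j|^2$ is the characteristic function of some variable $Y$. For every $r$,

$$\int|\chi_j(u)|^2\Lambda(u-r)\,du=\mathbb E\big[e^{\mathrm irY}\widehat\Lambda(Y)\big]\le\mathbb E\,\widehat\Lambda(Y)=\int|\chi_j|^2\Lambda=O(n^{-1/2}).$$

Thus $|\chi_j|^2$ has integral $O(n^{-1/2})$ on each interval of length $u_0$. Summing over such intervals bounds the remaining integral by $O(e^{-\tau^2u_0^2/2}n^{-1/2})=O(1/s)$. This proves the expansion of $\Psi$ uniformly in $y$, and $y=b-m(x)$ gives the first claim.

Finally,

$$\tfrac12\,\mathbb P\big(|W-y|\le\tfrac12\big)\le\mathbb E(1-|W-y|)^+=\Psi(y-1)-2\Psi(y)+\Psi(y+1).$$

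The right side is $O(1/s)$ by the expansion and the bound on $H_{mm}$. □

Replacing powers of $x_i$ by $x_i$, as [10, 18] do for the variance, gives the auxiliary function

$$\widehat Z(x)=p\cdot x-H\Big(\sum\mu_ix_i,\ \tau^2+\sum v_ix_i,\ \sum\nu_ix_i\Big),\qquad x\in\mathcal B\cap D.$$

Choose a maximizer $\bar x$ of $\widehat Z$ with at most three fractional coordinates. One exists because fixing the three arguments of $H$ leaves a linear program over $\mathcal B$ with three equations.

**Lemma 3** *The points $z^*$, $\bar x$ and every optimal binary solution satisfy $|\mu\cdot x-b|=O(s)$. Moreover, $\mathrm{OPT}=\widehat Z(\bar x)+O(1/s)$.*

*Proof* Put $Z_0(x)=p\cdot x-K(\mu\cdot x-b)^+$. We have $Z=Z_0+O(s)$ on $\mathcal B$ and $\widehat Z=Z_0+O(s)$ on $\mathcal B\cap D$. Let $M=\max\{p\cdot x:x\in\mathcal B,\ \mu\cdot x=b\}$.

If $\mu\cdot x<b$, raising coordinates until $\mu\cdot x=b$ increases $Z_0$ by at least $R^{-2}$ per unit of weight. If $\mu\cdot x>b$, then by (A3) we can reach $b$ by lowering coordinates with $\rho_i\le K-\delta$, gaining at least $\delta$ per unit. Hence

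$$Z_0(x)\le M-c\,|\mu\cdot x-b|.$$

Rounding an optimal vertex for $M$ gives a binary point of $D$ with $Z_0\ge M-O(1)$. All three maxima are therefore at least $M-O(s)$, and the first claim follows.

Since $s=o(n)$, these points lie in $D$, far from the boundary $\mu\cdot x=\delta n/2$. By Lemma 2, $Z=\widehat Z+O(1/s)$ on $\mathsf B\cap D$. This gives $\mathrm{OPT}\le\widehat Z(\bar x)+O(1/s)$. Conversely, the partial derivatives of $\widehat Z$ vanish in the fractional coordinates of $\bar x$. By (4), rounding these coordinates changes $\widehat Z$ by $O(1/s)$. □

### 3.2 What a proof can gain

**Lemma 4** *Let $x\in\mathcal B$ agree with $z^*$ wherever $z^*$ is binary, and suppose that $|\mu\cdot(x-z^*)|\le10R$. Then $x\in D$ and*

$$Z(x)\ge Z(z^*)-C\big(\|x-z^*\|^2+1\big)/s.$$

*Proof* Put $h=x-z^*$. By Lemma 3, the segment $z^*+uh$, $|u|\le1$, lies in $D$. Along it,

$$m'=O(1),\qquad w',\nu'=O(\|h\|_1)=O(s\|h\|),\qquad w'',\nu''=O(\|h\|^2).$$

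By (3) and (4), the second derivative of $H$ along the segment is $O((\|h\|^2+1)/s)$. Lemma 2 then gives

$$Z(z^*+h)+Z(z^*-h)\ge2Z(z^*)-C(\|h\|^2+1)/s.$$

The supergradient $g$ vanishes on the support of $h$. As $Z$ is concave on all of $\mathbb R^n$, we have $Z(z^*-h)\le Z(z^*)$, and the claim follows. □

Earlier lower bounds often show that a leaf with two good binary points contains a forbidden midpoint, see [8]. We use instead the barycenter of a large part of a leaf. Its distance from $z^*$ is controlled by the standard argument behind the level-one inequality [19].

**Lemma 5** *If $T$ convex sets cover $\mathsf B$, one of them contains a point $x\in\mathcal B\cap D$ with $Z(x)\ge Z(z^*)-C\ln(nT)/s$.*

*Proof* Let $X\in\mathsf B$ have independent coordinates and mean $z^*$. Let $\sigma\le R\sqrt n/2$ be the standard deviation of $Y=\mu\cdot(X-z^*)$. We claim that

$$\mathbb P(|Y|\le10R)\ge1/n.$$

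For $\sigma\le5R$, this follows from Chebyshev's inequality. Otherwise we use the Berry–Esseen theorem: the distribution function of a sum of independent centered terms bounded by $R$ is within $R/\sigma$ of the Gaussian one. Since $\mathbb P(|\xi|\le u)\ge0.4u$ for $0\le u\le2$, the probability is at least $4R/\sigma-2R/\sigma\ge1/n$.

For some set $S$ of the cover, the event $\mathcal E=\{X\in S,\ |Y|\le10R\}$ thus has probability at least $1/(nT)$. Put $x=\mathbb E[X\mid\mathcal E]\in S$ and $h=x-z^*$. Jensen's inequality and Hoeffding's lemma give

$$e^{4\|h\|^2}\le\mathbb E\big[e^{4h\cdot(X-z^*)}\mid\mathcal E\big]\le nT\,\mathbb E\,e^{4h\cdot(X-z^*)}\le nT\,e^{2\|h\|^2}.$$

So $\|h\|^2\le\frac12\ln(nT)$. Also $|\mu\cdot h|\le10R$, and Lemma 4 applies. □

Theorem 1 follows from Lemmas 1 and 5 by letting $U'$ decrease to $U$.

### 3.3 The root gap

Let $\bar m,\bar w,\bar\nu$ be the arguments of $H$ in $\widehat Z(\bar x)$, and let $\bar t=(b-\bar m)/\sqrt{\bar w}$. Lemma 3 gives $\bar t=O(1)$. Define the prices

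$$\alpha=H_m(\bar m,\bar w,\bar\nu),\qquad\beta=\frac{K\varphi(\bar t)}{2\sqrt{\bar w}},\qquad\alpha^*=KG(t(z^*)).$$

By (3),

$$\alpha=KG(\bar t)+O(1/s),\qquad\beta=\Theta(1/s),\qquad\partial_i\widehat Z(\bar x)=p_i-\alpha\mu_i-\beta v_i+O(1/s^2).\tag{6}$$

Concavity gives $Z(z^*+e_i)-Z(z^*)\le g_i\le Z(z^*)-Z(z^*-e_i)$. Applying Lemma 2 to both sides yields

$$g_i=p_i-\alpha^*\mu_i+O(1/s).\tag{7}$$

**Lemma 6** *We have $\alpha^*=\alpha+O(1/s)$.*

*Proof* By (7), there is a constant $C_0$ such that $z_i^*=1$ when $\rho_i>\alpha^*+C_0/s$, and $z_i^*=0$ when $\rho_i<\alpha^*-C_0/s$. By (6), the same holds for $\bar x$ and $\alpha$.

Suppose that $\alpha^*>\alpha+2C_0/s$. Then $z^*\le\bar x$ in every coordinate. Put $d=\|z^*-\bar x\|_1$. As $\bar x$ has at most three fractional coordinates, $w(z^*)-\bar w=O(d+1)$. Hence

$$\big(t(z^*)-\bar t\,\big)\sqrt{w(z^*)}=\bar m-m(z^*)+\bar t\big(\sqrt{\bar w}-\sqrt{w(z^*)}\big)\ge\frac dR-\frac{C(d+1)}s\ge-1.$$

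Thus $t(z^*)\ge\bar t-O(1/s)$, which gives $\alpha^*\le\alpha+O(1/s)$. The opposite inequality is symmetric. □

We measure the number of items with ratio near a price $r$ by

$$\kappa(r)=\sum_ie^{-s|\rho_i-r|}.$$

Moving $r$ by $O(1/s)$ changes $\kappa(r)$ by at most a constant factor. Call item $i$ *tied* if

$$|p_i-\alpha\mu_i-\beta v_i|\le\beta v_i/4.$$

**Lemma 7** *For all $b\in I$ outside a set $E$ of measure at most $\delta n$, there is an integer $k\ge c(\kappa(\alpha)+n/L)$ such that at least $k$ tied items have $\bar x_i=0$ and at least $k$ have $\bar x_i=1$.*

*Proof* Fix a choice of $\bar x$ for each $b$. Partition the $(\alpha,\beta)$-plane into square cells of side $\eta/s$. By (6), we can choose the constant $\eta>0$ so that $3R^2\eta/s\le\beta/(4R^2)$ for all $b$. As $b$ varies, the prices visit $O(s)$ columns and $O(1)$ cells in each column.

Consider a visited cell with center $(\alpha_0,\beta_0)$. Call item $i$ *undecided* there if

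$$|p_i-\alpha_0\mu_i-\beta_0v_i|\le2R^2\eta/s.$$

Within the cell, $p_i-\alpha\mu_i-\beta v_i$ differs from its central value by at most $R^2\eta/s$. Undecided items are therefore tied. For every other item, the cell determines the sign of $\partial_i\widehat Z(\bar x)$ by (6), and so it determines $\bar x_i$.

Next, compare two capacities $b,b'$ whose prices lie in the same cell. Their values of $\bar t$ differ by $O(1/s)$, because of (6) and $\bar t=O(1)$. The identity $b=\bar m+\bar t\sqrt{\bar w}$ then gives

$$|b-b'|=O\big(\|\bar x-\bar x'\|_1+1\big).\tag{8}$$

Assign to the cell the integer $k=\lceil c_1(\kappa(\alpha_0)+n/L)\rceil$, with $c_1$ to be chosen. Call a capacity *bad* if fewer than $k$ undecided items have $\bar x_i=0$, or fewer than $k$ have $\bar x_i=1$. For a bad capacity, $\bar x$ is within $\ell_1$-distance $k+3$ of one of two vectors determined by the cell: the one with all undecided coordinates equal to 1, or the one with all of them equal to 0. By (8), the bad capacities of the cell lie in two intervals of length $O(k)$. If the cell has no undecided item, it determines $\bar x$, and one interval of length $O(1)$ suffices.

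A cell with an undecided item has $\alpha_0$ within $O(1/s)$ of some ratio, so there are $O(L)$ such cells. The sum of $\kappa(\alpha_0)$ over all visited cells is $O(n)$, since each item contributes a bounded geometric sum. The intervals thus have total length $O(s+c_1n)$, with a constant independent of $c_1$. This is at most $\delta n$ for small $c_1$ and large $n$. Let $E$ be their union, and note that $\kappa(\alpha_0)=\Theta(\kappa(\alpha))$. □

**Lemma 8** *For $b\in I\setminus E$, we have $\Gamma\ge c(\kappa(\alpha^*)+n/L)/s$.*

*Proof* Take sets $J_0,J_1$ of $k$ tied items each, on which $\bar x$ equals 0 and 1 respectively. For $y_0,y_1\in[0,\frac12]$, put

$$z=\bar x+y_0\mathbf 1_{J_0}-y_1\mathbf 1_{J_1}.$$

Then $w(z)-\bar w$ and $\nu(z)-\bar\nu$ are $O(k)$. Consequently,

$$m(z)+\bar t\sqrt{w(z)}-b=y_0\sum_{J_0}\mu_i-y_1\sum_{J_1}\mu_i+O(k/s).$$

This continuous function of $(y_0,y_1)$ is positive at $(\frac12,0)$ and negative at $(0,\frac12)$. It therefore vanishes at a point with $\max(y_0,y_1)=\frac12$. Fix that point. We have $t(z)=\bar t$, so $z\in D$ and

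$$m(z)-\bar m=-\bar t\big(\sqrt{w(z)}-\sqrt{\bar w}\big)=O(k/s).$$

Compare $H(m(z),w(z),\nu(z))$ with $H(\bar m,\bar w,\bar\nu)$. Since $t$ is unchanged, the skewness term changes by $O(k/s^2)$. The first term changes by

$$\begin{aligned}K\psi(\bar t)\big(\sqrt{w(z)}-\sqrt{\bar w}\big)&=KG(\bar t)\big(m(z)-\bar m\big)+K\varphi(\bar t)\big(\sqrt{w(z)}-\sqrt{\bar w}\big)\\&\le\alpha\big(m(z)-\bar m\big)+\beta\big(w(z)-\bar w\big)+O(k/s^2),\end{aligned}$$

where we used (6) and the concavity of the square root. Also,

$$w(z)-\bar w=\sum v_i(z_i-\bar x_i)-\sum v_iz_i(1-z_i).$$

Lemmas 2 and 3 now give

$$Z(z)-\mathrm{OPT}\ge\sum(p_i-\alpha\mu_i-\beta v_i)(z_i-\bar x_i)+\beta\sum v_iz_i(1-z_i)-O\Big(\frac k{s^2}+\frac1s\Big).$$

A tied item moved by $y\le\frac12$ contributes at least $\beta v_iy(1-y-\frac14)\ge\beta v_iy/4$ to the two sums. The other items contribute nonnegative amounts. The sums thus total at least $\beta k/(8R^2)$. By (1), $k$ tends to infinity, so the error is of lower order and $\Gamma\ge ck/s$. Lemmas 6 and 7 complete the proof. □

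### 3.4 Matching bounds

*Proof of Theorem 2* Put $\kappa^*=\kappa(\alpha^*)$. Set the fractional coordinates of $z^*$ to zero, then raise them to one in turn until the mean weight reaches $\mu\cdot z^*$. Lemma 4, applied to the resulting binary point, gives $\Gamma\le C(f+1)/s$.

Each fractional coordinate has $g_i=0$, so by (7) it contributes $\Omega(1)$ to $\kappa^*$. Together with Lemma 8, this gives

$$c(\kappa^*+n/L)\le s\Gamma\le C(f+1),\qquad f\le C\kappa^*.$$

In view of (1), the quantities $f$, $\kappa^*$ and $s\Gamma$ are within constant factors of each other, and all are $\Omega(n/L)$. This proves the first statement.

For a proof of $U\le\mathrm{OPT}+\Gamma/2$, Theorem 1 gives $\ln(nT)\ge cf$. Since $f=\Omega(\ln^2n)$, the second statement follows.

For the third, we count nodes by reduced costs, in the spirit of [7]. Associate with each node the set $F$ of variables fixed there to the value opposite to $\lceil z_i^*\rceil$. Two distinct nodes of the same depth have different sets $F$, since they disagree on the variable at which their paths separate. If a plain tree branches at a node, then (2) gives $\sum_{i\in F}|g_i|\le\Gamma$. The number of such sets is at most

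$$e^{Rs\Gamma}\prod_i\big(1+e^{-Rs|g_i|}\big)\le\exp(Rs\Gamma+C\kappa^*)\le e^{Cf},$$

because $Rs|g_i|\ge s|\rho_i-\alpha^*|-O(1)$ by (7). The tree therefore has at most $1+2ne^{Cf}=2^{O(f)}$ nodes. □

If every interval of length $1/s$ contains $O(n/s)$ ratios, then $\kappa^*=O(n/s)$. The size is then $2^{\Theta(n/\sqrt{n+\tau^2})}$, so the general lower bound is attained for every $\tau$ in (A2).

## 4 Other algorithms

### 4.1 Decomposition by scenarios

A *bundle* $A$ is a probability distribution on at most $q$ scenarios $(a_0,a)$. Let $Z_A$ be the objective of (SKP) under $A$, and let $\operatorname{cav}Z_A$ be the concave envelope on $\mathcal B$ of its restriction to $\mathsf B$. A *bundling* represents the true distribution as a mixture of bundles. Define

$$Z_q(x)=\inf_{\text{bundlings}}\ \mathbb E_A\big[\operatorname{cav}Z_A(x)\big].$$

This function is concave and equals $Z$ on $\mathsf B$. On every face of $\mathcal B$, the bound from $Z_1$ is that of dual decomposition [3], and it implies all Lagrangian cuts [21]. A proof that uses $Z_q$ in place of $Z$ gets all valid inequalities for each bundle at no cost. It may even change the bundling from node to node.

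**Theorem 3** *Assume (A1)–(A3), and that $|a_i|\le R$ almost surely for every item. Every proof of size $T$ of a bound $U$ that uses $Z_q$ in place of $Z$ satisfies*

$$Z(z^*)-U\le C\,\frac{q+\ln(nT)}s.$$

*In particular, if $b\notin E$ and $q\le cf$, then proving $\mathrm{OPT}+\Gamma/2$ requires size $2^{\Omega(f)}$.*

*Proof* By Lemmas 1 and 5 and Theorem 2, it suffices to show that $Z_q(x)\ge Z(x)-Cq/s$ for $x\in\mathcal B\cap D$.

Fix a bundle with scenarios $(a_0^j,a^j)$. The polytope $\{y\in\mathcal B:a^j\cdot y=a^j\cdot x\text{ for all }j\}$ contains $x$, and each of its vertices has at most $q$ fractional coordinates. Draw a random vertex with mean $x$, and round its coordinates independently without bias. This gives $X\in\mathsf B$ with $\mathbb EX=x$, so $\operatorname{cav}Z_A(x)\ge\mathbb E\,Z_A(X)$.

For each $j$, the variable $Y=a^j\cdot(X-x)$ is centered. Hoeffding's inequality, applied given the vertex, yields $\mathbb P(|Y|>u)\le2e^{-2u^2/(qR^2)}$. With $r=a^j\cdot x-a_0^j$, it follows that

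$$\mathbb E(r+Y)^+-r^+\le\mathbb E(|Y|-|r|)^+\le2R\sqrt q\;e^{-2r^2/(qR^2)}.$$

Average over the scenarios and the bundles. Then $r$ has the distribution of $a\cdot x-a_0$, which gives mass $O(1/s)$ to each unit interval by Lemma 2. The average of the right side is thus $O(q/s)$. □

### 4.2 Sampled scenarios

Let $A$ be the empirical distribution of $q$ independent scenarios, as in the sample average approximation [16]. Maximizing $Z_A$ over $\mathsf B$ is a mixed-integer linear program with $q$ capacity constraints. Symmetrization and the contraction principle for Rademacher sums [17, Theorem 4.12], applied to the 1-Lipschitz function $r^+$, each cost a factor 2. They give

$$\mathbb E\sup_{\mathcal B}|Z_A-Z|\le4K\sum_{i=0}^n\sqrt{\mathbb Ea_i^2/q}=O(n/\sqrt q).\tag{9}$$

**Proposition 1** *Assume (A1)–(A3), $b\notin E$ and $q\ge C(ns/f)^2$. With probability at least $1-\delta$, every proof of the optimal value of the sampled problem, using $Z_A$ in place of $Z$, has size $2^{\Omega(f)}$. Moreover, $\max_{\mathcal B}Z_q\le\mathrm{OPT}+\Gamma/4$.*

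*Proof* By Theorem 2, the right side of (9) is at most $\delta\Gamma/4$. Thus $\sup|Z_A-Z|\le\Gamma/4$ with probability at least $1-\delta$. In that case the sampled optimum is at most $\mathrm{OPT}+\Gamma/4$. Lemma 1, applied to $Z_A$, turns a proof of size $T$ into a cover by $T$ convex sets on which $Z\le\mathrm{OPT}+2\Gamma/3$. Lemma 5 gives $T=2^{\Omega(f)}$.

Independent samples also form a bundling. Hence $Z_q(x)\le\mathbb E\max_{\mathsf B}Z_A\le\mathrm{OPT}+\Gamma/4$. □

For a constant capacity, $Cn^2$ scenarios always meet the condition, and $Cn$ suffice for subset sum. For subset sum with bounded weights and a constant capacity, the bundle size in Theorem 3 is therefore optimal up to a constant factor. Bundles of $cn$ scenarios need an exponential tree to close half of the gap, while bundles of $Cn$ scenarios close it at the root.

### 4.3 A bound from linear programs

The accuracy required in Theorem 2 is easy to reach with another relaxation.

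**Proposition 2** *Under (A1)–(A3), OPT can be determined within $O(1/s)$ from the profits and the first three moments, by solving $O(n^3)$ linear programs with $n$ variables.*

*Proof* By Lemma 3, it suffices to approximate the maximum of $\widehat Z$. Each argument of $H$ in $\widehat Z$ is affine in $x$ and ranges over an interval of length $O(n)$. Cover their joint range by $O(n^3)$ unit boxes. On each box that meets the range, replace $H$ by a tangent plane, with error $O(1/s)$ by (4). Maximizing over the points of $\mathcal B\cap D$ that map into the box is then a linear program. □

For $b\notin E$, this error is a fraction $O(1/f)$ of the root gap.

## 5 Conclusion

For items of comparable scale and most capacities in $I$, the number of fractional variables at the root determines the logarithm of the tree size up to a constant factor. Arbitrary disjunctions and disjunctive cuts can change only that factor. For bounded weights, the same is true of scenario decomposition with small bundles. Proposition 2 shows that, at the accuracy considered, the difficulty comes from the relaxation.

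The results are asymptotic, and their constants deteriorate with $R$, so they do not predict the running times reported in [10]. They also concern absolute accuracy. Since $\Gamma=O(\sqrt n)$ and $\mathrm{OPT}=\Theta(n)$, the root bound eventually meets any fixed relative tolerance.

Our model excludes symmetry and dominance rules. It also excludes cuts in extended spaces [2, 13], apart from those of Section 4.1. It remains open whether split cuts that couple the recourse variables of many scenarios give short proofs, and whether Theorem 2 extends to the assignment and routing models of [10].
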